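# The price of symmetrization under weak interactions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note determines how much of the nonlinear symmetrization inequality of [13] survives when its interaction hypothesis is reduced to weak interactions in the original sense of [8].

Throughout, $\mathbf X=(X_1,\dots,X_n)$ has independent components in a space $\mathcal X$, and $\mathcal H$ is a finite class of functions $h:\mathcal X\to[0,1]$. Write $\mathbf X_h=(h(X_1),\dots,h(X_n))$. The Gaussian width of a finite set $T$ in a Euclidean space is $G(T)=\mathbb E\sup_{t\in T}\langle\boldsymbol\gamma,t\rangle$, with $\boldsymbol\gamma$ standard normal. For $f:[0,1]^n\to\mathbb R$ we compare the two quantities

$$\Delta(f,\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\big[\mathbb Ef(\mathbf X_h)-f(\mathbf X_h)\big]\quad\text{and}\quad g(\mathcal H)=\frac1n\,\mathbb E\,G(\{\mathbf X_h:h\in\mathcal H\}).$$

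Let $D^k_{yy'}f(\mathbf x)$ be the value of $f$ with $y$ in place of $x_k$, minus its value with $y'$ in place of $x_k$.

**Definition 1** *With suprema over all arguments and all indices $k\ne l$, put*

$$M(f)=\sup|D^k_{yy'}f(\mathbf x)|,\qquad J(f)=n\sup|D^l_{zz'}D^k_{yy'}f(\mathbf x)|.$$

*The seminorms $M_{Lip}$ and $J_{Lip}$ are obtained by dividing by $|y-y'|$ inside these suprema. For $a,b>0$ let $\mathcal W(a,b)$ be the set of $f:[0,1]^n\to\mathbb R$ with $M_{Lip}(f)\le a/n$ and $J(f)\le b/n$.*

The main result of [13], with the constants later obtained by Maurer and Pontil [9], is

$$\Delta(f,\mathcal H)\le\sqrt{2\pi}\,n\,\big(2M_{Lip}(f)+J_{Lip}(f)\big)\,g(\mathcal H).\tag{1}$$

The Bernstein inequality, variance estimates and normal approximation in [8] need only $M$ and $J$, so one may ask whether (1) really needs the Lipschitz seminorms. It clearly needs $M_{Lip}$ (Remark 3 below). The question is whether $J$ can replace $J_{Lip}$.

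It cannot, and we find the exact order of the loss. Let $\Delta_n^{\rm ind}(g)$ be the supremum of $\Delta(f,\mathcal H)$ over $f\in\mathcal W(1,1)$ and all $\mathcal X,\mathbf X,\mathcal H$ with $g(\mathcal H)\le g$. Let $\Delta_n^{\rm iid}(g)$ be the same supremum restricted to identically distributed $X_i$. The symbols $c,C,n_0$ denote positive universal constants, and $\asymp$ is equality up to such factors.

**Theorem 2** *For $n\ge n_0$ and $n^{-1/2}\le g\le1$,*

$$\Delta_n^{\rm iid}(g)\asymp g+\sqrt{\frac{\ln n\,\ln\ln n}{n}}\qquad\text{and}\qquad\Delta_n^{\rm ind}(g)\asymp g^{2/3}.$$

The lower bounds come from two examples.

**Theorem 3** *Let $n\ge n_0$.*

*(i) For $n^{-1/2}\le g\le1$ there are independent $X_i$, a class with $g(\mathcal H)\le g$, and $f\in\mathcal W(1,1)$ such that $\Delta(f,\mathcal H)\ge cg^{2/3}$.*

*(ii) Let the $X_i$ be uniform on $[0,1]$. There are a finite class $\mathcal H$ of nondecreasing functions and $f\in\mathcal W(1,1)$ such that*

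$$g(\mathcal H)\le\frac1{\sqrt n}\qquad\text{and}\qquad\Delta(f,\mathcal H)\ge c\sqrt{\frac{\ln n\,\ln\ln n}{n}}.$$

The matching upper bounds are as follows.

**Theorem 4** *Let $n\ge n_0$ and $f\in\mathcal W(a,b)$. Then*

$$\Delta(f,\mathcal H)\le Ca^{2/3}(a+b)^{1/3}g(\mathcal H)^{2/3}.\tag{2}$$

*If the $X_i$ are identically distributed, then also*

$$\Delta(f,\mathcal H)\le Ca\,g(\mathcal H)+C(a+b)\sqrt{\frac{\ln n\,\ln\ln n}{n}}.\tag{3}$$

Some remarks:

1. To deduce Theorem 2 it only remains to see that $\Delta^{\rm iid}_n(g)\ge g/2$. Take the arithmetic mean, the uniform distribution on $2n$ points, and the class of all functions with values in $\{0,g\}$.

2. For a class of complexity $n^{-1/2}$, replacing $J_{Lip}$ by $J$ costs a factor $n^{1/6}$ in general, and a factor $\sqrt{\ln n\ln\ln n}$ for iid samples. For iid samples and complexity above $\sqrt{\ln n\ln\ln n/n}$ it costs only a constant. Inequality (1) makes no distinction between the two sampling models.

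3. With $M$ in place of $M_{Lip}$ no such bound holds. In the setting of Remark 1, the function $f(\mathbf x)=n^{-1}\sum_i1\{x_i>0\}$ has $M(f)=1/n$, $J(f)=0$ and $\Delta(f,\mathcal H)\ge1/2$ for every $g>0$.

4. The statistic in Theorem 3 (ii) is necessarily asymmetric. A symmetric $f\in\mathcal W(a,b)$ is an $a$-Lipschitz function of the empirical measure in Wasserstein distance. For iid samples, a result of Chu and Raginsky [5] then gives $\Delta(f,\mathcal H)\le Ca(g(\mathcal H)+n^{-1/2})$; see (8) below.

5. By scaling, Theorem 2 holds for any fixed $a,b>0$, with constants depending on them. We do not claim that the dependence on $a,b$ in Theorem 4 is optimal. We treat only real-valued classes, as in [13], and make no attempt to keep $n_0$ small.

Adding the bounded difference inequality to (3) gives a generalization bound.

**Corollary 5** *Let $n\ge n_0$, $f\in\mathcal W(a,b)$ and $\delta\in(0,1)$, and let the $X_i$ be iid. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

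$$\mathbb Ef(\mathbf X_h)\le f(\mathbf X_h)+Ca\,g(\mathcal H)+C(a+b)\sqrt{\frac{\ln n\,\ln\ln n}{n}}+a\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

By Theorem 3 (ii), neither $\ln n$ nor $\ln\ln n$ can be removed.

## 2 Proof of Theorem 3

In both examples the statistic recognizes $h$ from the vector $\mathbf X_h$, and then evaluates a linear form assigned to $h$. The difficulty is to do this with small second differences on all of $[0,1]^n$.

We store a sign $\epsilon$ and a position $u\in[0,1]$ in one number $[\![\epsilon,u]\!]$, equal to $u/3$ if $\epsilon=-1$ and to $1-u/3$ if $\epsilon=1$. They are recovered by the Lipschitz functions

$$\sigma(x)=\max\{-1,\min\{1,6x-3\}\},\qquad\rho(x)=\min\{3x,3-3x,1\}.$$

For $1\le d\le n$ let $\Omega_d\subseteq\{-1,1\}^d$ be a maximal set with pairwise Hamming distances greater than $d/4$. Fix disjoint blocks $B_1,\dots,B_d\subseteq\{1,\dots,n\}$ of size $m=\lfloor n/d\rfloor\ge n/(2d)$. For $\omega\in\Omega_d$ put

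$$S_\omega(\mathbf x)=\sum_{i=1}^d\omega_i\zeta_i,\qquad\text{where }\zeta_i=\frac1n\sum_{l\in B_i}\sigma(x_l).$$

**Lemma 6** *If the $\sigma(x_l)$ are independent Rademacher variables, then*

$$\mathbb E\max_{\omega\in\Omega_d}(-S_\omega)\ge\frac14\sqrt{\frac dn}\qquad\text{and}\qquad\mathbb E\max_{\omega\in\Omega_d}S_\omega^2\le\frac dn.$$

**Proof.** Write $\zeta_i=\tau_i|\zeta_i|$, with uniform signs $\tau$ independent of the moduli. By maximality there is $\omega(\tau)\in\Omega_d$ within distance $d/4$ of $-\tau$. Khintchine's inequality gives

$$\mathbb E(-S_{\omega(\tau)})\ge\frac d2\,\mathbb E|\zeta_1|\ge\frac d{2n}\sqrt{\frac m2}\ge\frac14\sqrt{\frac dn}.$$

The second claim follows from $S_\omega^2\le d\sum_i\zeta_i^2$. ■

Our statistics have the form $F\circ\xi$, where $\xi(\mathbf x)=\sum_l\varphi_l(x_l)\in\mathbb R^D$ is a vector of additive *features* and $F$ is smooth. Let $K$ be the convex hull of the range of $\xi$. A *move of length $\delta$* is a vector $v=\varphi_l(y)-\varphi_l(y')$ with $|y-y'|=\delta$. Suppose that on $K$

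$$|\partial_vF|\le C\delta/n\quad\text{and}\quad|\partial_v\partial_{v'}F|\le C/n^2\tag{4}$$

for all moves $v,v'$, where $\delta$ is the length of $v$. Integration over segments and parallelograms in $K$ then shows that $F\circ\xi\in\mathcal W(C,C)$.

Fix integers $d_1,\dots,d_L$ and positive numbers $A_j$ with $A_1\le1$ and $A_{j+1}\le A_j/16$. A *word of length $j$* is a sequence $\alpha=(\omega^1,\dots,\omega^j)$ with $\omega^i\in\Omega_{d_i}$. Its *parent* $\alpha^-$ is obtained by deleting the last letter. We include all the $S_\omega$ among the features, so that $|\partial_vS_\omega|\le6\delta/n$. Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

The next lemma combines the $L$ levels at a cost independent of $L$.

**Lemma 7** *For each word $\alpha$ of length $j\in\{1,\dots,L\}$ let $e_\alpha$ be a smooth function on $\mathbb R^D$. Assume that on $K$ we have $e_\alpha\ge0$,*

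$$|\partial_ve_\alpha|\le\frac Cn\min\Big\{\frac1{\sqrt{A_j}},\frac\delta{A_j}\Big\},\qquad|\partial_v\partial_{v'}e_\alpha|\le\frac C{n^2A_j},\tag{5}$$

*and $e_\alpha+e_{\alpha'}>4$ for distinct words with the same parent. Define $V_\emptyset=0$ and*

$$V_\alpha=2V_{\alpha^-}+e_\alpha+\frac{S_{\omega^j}^2}{A_j},\qquad F=\sum_{j=1}^L\ \sum_{\alpha=(\omega^1,\dots,\omega^j)}\theta(V_\alpha)\sqrt{A_j}\,S_{\omega^j}.$$

*Then at each point of $K$ the words with $V_\alpha<2$ are the prefixes of a single word. Moreover, $F$ satisfies (4), with a constant depending only on the one in (5).*

**Proof.** Fix a point of $K$. If $V_\alpha<2$, then $V_{\alpha^-}<1$ and $e_\alpha<2$. The latter holds for at most one word with a given parent, which proves the first claim.

Words with $V_\alpha\ge2$ contribute nothing to $F$ or its derivatives at this point. Let $\alpha$ be the longest remaining word and $j$ its length. We may assume $j\ge1$. The proper prefixes of $\alpha$ have $V<1$, so their terms are locally linear. Together they contribute at most $6\delta n^{-1}\sum_i\sqrt{A_i}\le8\delta/n$ to $|\partial_vF|$, and nothing to the second derivatives.

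It remains to treat the term of $\alpha$. For $i\le j$ we have $|S_{\omega^i}|\le\sqrt{2A_i}$. Hence $S^2_{\omega^i}/A_i$ satisfies, at our point, bounds of the form (5) with $A_i$ in place of $A_j$. Since

$$V_\alpha=\sum_{i\le j}2^{j-i}\big(e_{(\omega^1,\dots,\omega^i)}+S_{\omega^i}^2/A_i\big)\quad\text{and}\quad A_i\ge16^{j-i}A_j,$$

summing geometric series shows that $V_\alpha$ satisfies (5) with a larger constant. By the chain rule, so does $\theta(V_\alpha)$. The other factor $\sqrt{A_j}S_{\omega^j}$ is linear, has modulus at most $\sqrt2A_j$, and has derivative at most $6\sqrt{A_j}\,\delta/n$ along $v$. The product rule gives (4). ■

In both examples the required $f$ is $F\circ\xi$ divided by a universal constant.

**Proof of Theorem 3 (i).** Take $L=1$, $d=\lfloor ng^{2/3}/64\rfloor\ge1$ and $A=64d/n\le1$. Let $X_l=(l,\epsilon_l)$ with independent Rademacher variables $\epsilon_l$. For $\omega\in\Omega_d$ define

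$$h_\omega(l,\epsilon)=[\![\epsilon,A(1+\omega_i)/2]\!]\quad\text{if }l\in B_i,$$

and $h_\omega(l,\epsilon)=[\![\epsilon,0]\!]$ if $l$ lies in no block. The part of $h_\omega(X_l)$ that depends on $\omega$ is $-\epsilon_lA\omega_i/6$. Hence $g(\mathcal H)\le Ad\sqrt m/(6n)\le A^{3/2}\le g$.

The function $\psi=\min\{2\rho/A-1,1\}$ takes values in $[-1,1]$ and is $6/A$-Lipschitz. Therefore the features

$$e_\omega=\frac8{dm}\sum_{i=1}^d\sum_{l\in B_i}\big(1-\omega_i\psi(x_l)\big)$$

satisfy the hypotheses of Lemma 7.

At $\mathbf X_{h_\omega}$ we have $e_\omega=0$, so $F=\sqrt A\,S_\omega\,\theta(S_\omega^2/A)$. This has mean zero by symmetry, and it is at most $\sqrt AS_\omega+S_\omega^2$. Lemma 6 gives

$$\Delta(F\circ\xi,\mathcal H)\ge\frac14\sqrt{\frac{Ad}n}-\frac dn=\frac dn\ge\frac{g^{2/3}}{128}.\qquad■$$

For iid samples, $h$ must be recognized from the distribution of its values. We perturb this distribution by a relative amount $\eta$ on each of $L\asymp\ln n$ scales, and each scale contributes about $\eta/\sqrt n$. Perturbations of this kind, with $L\eta^2\asymp1$, are familiar from optimal matching [1]. Here the Lipschitz condition tolerates densities as large as $1/\eta$, so a Riesz product lets us take $L\eta^2\asymp\ln L$.

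**Proof of Theorem 3 (ii).** Let $L$ be the largest integer with $32^L\le n^{1/8}$, and put

$$\eta^2=\frac{\ln L}{8L},\qquad p_j=32^j,\qquad d_j=p_j/2,\qquad A_j=\eta^2/p_j.$$

The *cells of level $j$* are the intervals $[(i-1)/p_j,\,i/p_j]$, $1\le i\le p_j$.

*The class.* To each word $\alpha$ we assign an increasing homeomorphism $q_\alpha$ of $[0,1]$, starting with $q_\emptyset(u)=u$. Suppose that $\alpha$ has length $j-1$ and that $q_\alpha$ is affine on the cells of level $j$. Select the $d_j$ cells $I_1,\dots,I_{d_j}$ of level $j$ with the largest slopes, breaking ties arbitrarily. For $\omega\in\Omega_{d_j}$, obtain $q_{\alpha\omega}$ by multiplying the slope by $1-\eta\omega_i$ on the left half of $I_i$ and by $1+\eta\omega_i$ on the right half. The values at the endpoints of all cells of level $j$ stay fixed.

Each step multiplies $\int_0^1du/q'(u)$ by at most $(1-\eta^2)^{-1}$. So this integral never exceeds $e^{2L\eta^2}=L^{1/4}$. The unselected cells have total length $1/2$, and it follows that every selected slope is at least $L^{-1/4}/2\ge\eta$. Thus

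$$q_\alpha(I_i)=[r_i,r_i+\lambda_i]\quad\text{with}\quad\lambda_i\ge\eta/p_j.\tag{6}$$

Put $(\epsilon_l,U_l)=(-1,2X_l)$ if $X_l\le1/2$, and $(\epsilon_l,U_l)=(1,2-2X_l)$ otherwise. These are independent Rademacher and uniform variables. For each word $\beta$ of length $L$ define $h_\beta$ by

$$h_\beta(X_l)=[\![\epsilon_l,q_\beta(U_l)]\!].$$

Every $h_\beta$ is nondecreasing, and hence a mixture of indicators of half-lines. By Lévy's inequality,

$$n\,g(\mathcal H)\le\mathbb E\max_{0\le k\le n}(\gamma_1+\dots+\gamma_k)\le\sqrt n.$$

*Reading a letter.* With the notation of (6), let $\psi_{\alpha,i}(u)=\sin(2\pi(u-r_i)/\lambda_i)$ on $q_\alpha(I_i)$, and let it vanish elsewhere. Direct integration gives, for large $n$,

$$\omega_i\,p_j\int_0^1\psi_{\alpha,i}(q_{\alpha\omega}(u))\,du=\frac{\eta\,(1+\cos\pi\eta)}{\pi(1-\eta^2)}\ge\frac\eta2.$$

Later modifications preserve the image of $I_i$. When a cell of level $j+k$ inside $I_i$ is modified, its image has length at most $16^{-k}\lambda_i$, and the function changes by at most $\eta/2$ times that length. So if $\beta$ extends $\alpha\omega$, then $|q_\beta-q_{\alpha\omega}|\le\eta\lambda_i/30$ on $I_i$. Consequently

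$$\omega_i\,p_j\int_0^1\psi_{\alpha,i}(q_\beta(u))\,du\ge\frac\eta2-\frac{2\pi\eta}{30}\ge\frac\eta4.\tag{7}$$

*The statistic.* Fix a smooth $s:\mathbb R\to[-1,1]$ with $s(x)=\operatorname{sign}x$ for $|x|\ge1/8$. For $\alpha$ of length $j-1$ introduce the features $\mu_{\alpha,i}$ and the functions $e_{\alpha\omega}$ by

$$\mu_{\alpha,i}(\mathbf x)=\frac{p_j}{\eta n}\sum_{l=1}^n\psi_{\alpha,i}(\rho(x_l)),\qquad e_{\alpha\omega}=\frac8{d_j}\sum_{i=1}^{d_j}\big(1-\omega_i\,s(\mu_{\alpha,i})\big).$$

The $e_{\alpha\omega}$ are nonnegative, and $e_{\alpha\omega}+e_{\alpha\omega'}>4$ for $\omega\ne\omega'$.

For fixed $\alpha$, at most one $\psi_{\alpha,i}$ is nonzero at any point. A move of length $\delta$ therefore changes at most two of the $\mu_{\alpha,i}$. By (6), each changes by at most $Cp_j(\eta n)^{-1}\min\{1,p_j\delta/\eta\}$. Hence

$$|\partial_ve_{\alpha\omega}|\le\frac Cn\min\Big\{\frac1\eta,\frac{p_j\delta}{\eta^2}\Big\},\qquad|\partial_v\partial_{v'}e_{\alpha\omega}|\le\frac{Cp_j}{n^2\eta^2}.$$

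This implies (5). Let $F$ be given by Lemma 7.

*The deviation.* Let $\mathcal E$ be the event that the empirical distribution function of the $U_l$ is uniformly within $n^{-1/3}$ of the identity, and that all block sums $\zeta_i$, on all levels, have modulus at most $n^{-1/3}$. The Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities give $\Pr(\mathcal E^c)\le Cn\exp(-n^{1/3}/2)$.

Assume $\mathcal E$, let $\beta=(\omega^1,\dots,\omega^L)$, and evaluate all features at $\mathbf X_{h_\beta}$. Since $\psi_{\alpha,i}\circ q_\beta$ has total variation $4$, each $\mu_{\alpha,i}$ is within $4p_Ln^{-1/3}/\eta\le1/8$ of its mean. By (7), $e_\alpha=0$ for all nonempty prefixes $\alpha$ of $\beta$. Also $S_{\omega^j}^2/A_j\le p_j^3n^{-2/3}/\eta^2$, so $V_\beta\le2n^{-7/24}/\eta^2\le1$. Thus on $\mathcal E$, simultaneously for all $\beta$,

$$F(\xi(\mathbf X_{h_\beta}))=\sum_{j=1}^L\sqrt{A_j}\,S_{\omega^j}.$$

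Both sides have modulus at most $\sum_j\sqrt{A_j}\le1$, also off $\mathcal E$, and the right side has mean zero. The letters $\omega^j$ can be optimized separately, so Lemma 6 yields

$$\Delta(F\circ\xi,\mathcal H)\ge\sum_{j=1}^L\frac14\sqrt{\frac{A_jd_j}n}-4\Pr(\mathcal E^c)=\frac1{16}\sqrt{\frac{L\ln L}n}-4\Pr(\mathcal E^c).$$

Since $L\asymp\ln n$, the claim follows. ■

## 3 Proof of Theorem 4

We use Sudakov minoration and the Sudakov–Fernique comparison in their standard forms [4, Chapter 13]. We also use the majorizing measure theorem [14]: a finite Euclidean set $T$ has nested partitions $\mathcal A_k$, with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, such that

$$\sup_{t\in T}\sum_k2^{k/2}\operatorname{diam}A_k(t)\le CG(T),$$

where $A_k(t)$ is the cell containing $t$.

The substitute for a bound on $J_{Lip}$ is a discrete form of Landau's inequality between a function and its first two derivatives. Note that $M$ and $J$ make sense on any product set.

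**Lemma 8** *Let $\Phi:\{0,1\}^n\to[-\delta,\delta]$ satisfy $M(\Phi)\le\Lambda$ and $J(\Phi)\le\Lambda$, where $\Lambda>0$. Then $\sum_k(D^k_{10}\Phi(\mathbf z))^2\le4\Lambda\delta$ for every $\mathbf z$.*

**Proof.** Let $\mathbf z^S$ be $\mathbf z$ with the bits in $S$ flipped, and put $d_k=\Phi(\mathbf z^{\{k\}})-\Phi(\mathbf z)$. Telescoping gives

$$\Phi(\mathbf z^S)-\Phi(\mathbf z)\ge\sum_{k\in S}d_k-\binom{|S|}2\frac\Lambda n.$$

Include each $k$ in $S$ independently with probability $p_k=(d_k)_+/\Lambda\le1$. Then $\mathbb E\binom{|S|}2\le\frac n2\sum_kp_k^2$. Taking expectations,

$$\delta-\Phi(\mathbf z)\ge\frac1{2\Lambda}\sum_k(d_k)_+^2.$$

Add the same inequality for $-\Phi$. ■

**Proof of (2).** We begin with the symmetrization step of [13]. For $t=(\mathbf u,\mathbf u')\in[0,1]^{2n}$ and $\mathbf z\in\{0,1\}^n$, let $Y_t(\mathbf z)$ be the value of $f(\mathbf u')-f(\mathbf u)$ after exchanging $u_k$ and $u'_k$ for all $k$ with $z_k=1$. For uniform $\mathbf z$ this has mean zero. If $\mathbf X'$ is an independent copy of $\mathbf X$ and $T=\{(\mathbf X_h,\mathbf X'_h):h\in\mathcal H\}$, then

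$$\Delta(f,\mathcal H)\le\mathbb E\,\mathbb E_{\mathbf z}\sup_{t\in T}Y_t\qquad\text{and}\qquad\mathbb EG(T)\le2n\,g(\mathcal H).$$

Put $r(t,s)=\|t-s\|/\sqrt n$. The function $\Phi=Y_t-Y_s$ satisfies the hypotheses of Lemma 8 with $\delta=\sqrt2\,a\,r(t,s)$ and $\Lambda=4(a+b)/n$. On the cube, a pointwise bound $\sum_k(D^k_{10}\Phi)^2\le v$ makes $\Phi$ subgaussian with variance proxy $Cv$ [4, Section 5.2]. So $Y_t-Y_s$ has variance proxy $Ca(a+b)\,r(t,s)/n$.

By Sudakov minoration, $T$ has a $u$-net for $r$ of log-cardinality at most $CG(T)^2/(nu^2)$. Chain along such nets for $u=\varepsilon,2\varepsilon,4\varepsilon,\dots$, and use the uniform bound on $\Phi$ below scale $\varepsilon$. This gives

$$\mathbb E_{\mathbf z}\sup_{t\in T}Y_t\le Ca\varepsilon+C\sum_u\sqrt{\frac{a(a+b)u}n}\,\frac{G(T)}{u\sqrt n}\le Ca\varepsilon+C\sqrt{\frac{a(a+b)}\varepsilon}\,\frac{G(T)}n.$$

Take expectations and optimize over $\varepsilon>0$. ■

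For (3) we randomize by a uniform permutation $\pi$ of the sample, and write $t_\pi=(t_{\pi(1)},\dots,t_{\pi(n)})$. The first step is to compare vectors that are rearrangements of each other. The next lemma was suggested by the factorization of banded permutations into local ones (see [12]).

**Lemma 9** *If $s$ is a rearrangement of $t\in\mathbb R^n$, there is a product $\tau$ of disjoint transpositions with $\|t_\tau-s\|^2\le\frac23\|t-s\|^2$.*

**Proof.** Attach to each index $k$ the open interval between $t_k$ and $s_k$, of length $v_k$. Call $k$ *rising* if $t_k<s_k$ and *falling* if $t_k>s_k$. A point $x$ that is not a coordinate of $t$ lies in equally many rising and falling intervals. Pair these off, in a way that is constant between consecutive coordinates.

Let $w_{ij}$ be the measure of the set of $x$ at which the rising index $i$ is paired with the falling index $j$. The row and column sums of $(w_{ij})$ are the lengths $v_k$. Hence $w_{ij}/(v_i+v_j)$ is a doubly substochastic matrix. By Birkhoff's theorem it is the mean of a random partial matching, which we take as $\tau$.

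Exchanging $t_i$ and $t_j$ lowers $\|t-s\|^2$ by $2PQ$, where $P=t_j-t_i$ and $Q=s_i-s_j$. Note that $P+Q=v_i+v_j$. On the positive quadrant the function $PQ/(P+Q)$ is concave and homogeneous, hence superadditive. For $x$ in both intervals this gives

$$\frac{PQ}{P+Q}\ge\frac{(x-t_i)(s_i-x)}{v_i}+\frac{(t_j-x)(x-s_j)}{v_j}.$$

Integrate over the $x$ at which $i$ and $j$ are paired, and sum over all pairs. The expected decrease is at least $2\sum_kv_k^2/6=\|t-s\|^2/3$. ■

**Lemma 10** *If $M_{Lip}(f)\le a/n$ and $s$ is a rearrangement of $t\in[0,1]^n$, then $f(t_\pi)-f(s_\pi)$ is centered and has subgaussian norm at most $Ca\|t-s\|/n$.*

**Proof.** First let $s=t_\tau$, with $\tau$ a product of disjoint transpositions. Let $\tau'$ be the product of a uniformly random subset of them. Replacing $\pi$ by $\tau'\circ\pi$ does not change its law. Given $\pi$, the difference then has mean zero. It changes by at most $4a|t_i-t_j|/n$ when the transposition $(i\,j)$ is added or removed. The bounded difference inequality proves the claim in this case.

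In general, iterate Lemma 9. This joins $t$ to $s$ by finitely many steps of the above kind, of total Euclidean length at most $\sum_{k\ge0}2(2/3)^{k/2}\|t-s\|$. Now use the triangle inequality for the subgaussian norm. ■

To compare vectors with different empirical measures we use the Hájek projection. For a probability measure $\nu$ on $[0,1]$ define

$$\Gamma(\nu)=\int f\,d\nu^n,\qquad\ell_{\nu,k}(x)=\int D^k_{xu_k}f(\mathbf u)\,d\nu^n(\mathbf u),$$

$$R_\nu(\mathbf u)=f(\mathbf u)-\Gamma(\nu)-\sum_k\ell_{\nu,k}(u_k).$$

Each *influence function* $\ell_{\nu,k}$ is $a/n$-Lipschitz, is bounded by $a/n$, and has $\nu$-mean zero. The remainder obeys a second order concentration bound of a known type (compare [7]), for which we include a proof.

**Lemma 11** *For $f\in\mathcal W(a,b)$ and $q\ge2$ we have $\|R_\nu\|_{L_q(\nu^n)}\le Cqb/n$.*

**Proof.** The martingale differences of $R_\nu$ are

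$$d_k=\mathbb E[f\mid u_1,\dots,u_k]-\mathbb E[f\mid u_1,\dots,u_{k-1}]-\ell_{\nu,k}(u_k).$$

For fixed $u_k$ this is a centered function of $u_1,\dots,u_{k-1}$ with differences at most $b/n^2$. Hence $\|d_k\|_q\le C\sqrt{qn}\,b/n^2$. Apply the martingale inequality $\|\sum_kd_k\|_q^2\le(q-1)\sum_k\|d_k\|_q^2$ from [10]. ■

Let $Q_\nu$ be the quantile function of $\nu$, and put

$$w(\nu)=(\ell_{\nu,k}\circ Q_\nu)_{k\le n}\in L_2[0,1]^n.$$

The logarithms in (3) come from the following bound, whose proof is deferred to Section 4.

**Theorem 12** *Let $f\in\mathcal W(a,b)$, let $L\ge2$ be an integer, and let $\mathcal N$ be a set of at most $\exp(2^L)$ probability measures on $[0,1]$. Then*

$$G(w(\mathcal N))\le C(a+b)\sqrt{\frac{L\ln L}n}.$$

**Proof of (3).** Let $\nu_t$ be the empirical measure of $t\in[0,1]^n$, let $P_h$ be the law of $h(X_1)$, and let $d_W$ be the $1$-Wasserstein distance.

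*Reduction to permutations.* Proposition 2 of [5] states that composing a set $T\subseteq[0,1]^n$ coordinatewise with all $1$-Lipschitz functions vanishing at $0$ gives a set whose Rademacher average is at most $C$ times that of $T$, plus $C\sqrt n$. Rademacher averages are bounded by $\sqrt{\pi/2}$ times Gaussian widths. So Kantorovich duality and classical symmetrization give

$$\mathbb E\sup_hd_W(P_h,\nu_{\mathbf X_h})\le C\big(g(\mathcal H)+n^{-1/2}\big).\tag{8}$$

Now $\mathbb Ef(\mathbf X_h)=\Gamma(P_h)$, the function $\Gamma$ is $a$-Lipschitz for $d_W$, and $\mathbf X$ is exchangeable. Put $Z_t=\Gamma(\nu_t)-f(t_\pi)$. By (8) it suffices to prove, for each finite $T\subseteq[0,1]^n$, that

$$\mathbb E_\pi\sup_{t\in T}Z_t\le\frac{Ca}nG(T)+C(a+b)\sqrt{\frac{\ln n\,\ln\ln n}n}.\tag{9}$$

*Rounding.* Let $K=\lceil\sqrt{n/\ln n}\,\rceil$. Replace $T$ by a maximal $\sqrt n/K$-separated subset, and then round all coordinates down to $\{0,1/K,\dots,(K-1)/K\}$. Since $|Z_t-Z_s|\le2a\|t-s\|/\sqrt n$, the left side of (9) changes by at most $4a/K$. Rounding multiplies distances in the separated set by at most $3$, so by Sudakov–Fernique the width grows by at most this factor.

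We may therefore assume that $T$ lies in the grid. Then $\mathcal N=\{\nu_t:t\in T\}$ has at most $e^p$ elements, where

$$p=K\ln(n+1)\le C\sqrt{n\ln n}.$$

*Reduction to a small subset.* Take partitions $\mathcal A_k$ of $T$ from the majorizing measure theorem, and let $k_0$ be minimal with $2^{k_0}\ge p$. For $k\ge k_0$ subdivide $\mathcal A_k$ according to the value of $\nu_t$. This leaves at most $\exp(2^{k+1})$ cells. Choose a point in each cell, and let $S$ be the set of points chosen at level $k_0$, so that $|S|\le e^{4p}$.

Each link of the resulting chains joins two rearrangements of one vector, so Lemma 10 applies to it. Generic chaining, started at level $k_0$, gives

$$\mathbb E\sup_{t\in T}Z_t\le\mathbb E\sup_{t\in S}Z_t+\frac{Ca}nG(T).\tag{10}$$

Write $Z_t=-H_t-R_{\nu_t}(t_\pi)$, where $H_t=\sum_k\ell_{\nu_t,k}(t_{\pi(k)})$.

*The remainder.* The law of $t_\pi$ is $\nu_t^n$ conditioned on the empirical measure being $\nu_t$. This event has probability at least $(n+1)^{-K}=e^{-p}$ [6, Section 11.1]. Lemma 11 with $q=p$ gives

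$$\mathbb E\max_{t\in S}|R_{\nu_t}(t_\pi)|\le(|S|e^p)^{1/p}\,\frac{Cpb}n\le\frac{Cpb}n.\tag{11}$$

*The linear part.* Each $H_t$ is centered. Let $m_t$ be the matrix $(\ell_{\nu_t,k}(t_i)/\sqrt n)_{k,i}$, and equip matrices with the Frobenius norm. The Bernstein inequality for permuted sums [3, Theorem 4.3] states that, with probability at least $1-4e^{-u}$, a sum $\sum_kc_{k\pi(k)}$ is within

$$C\Big(\frac un\sum_{k,i}c_{ki}^2\Big)^{1/2}+Cu\max_{k,i}|c_{ki}|$$

of its mean. In our case,

$$\Pr\big\{|H_t-H_s|>C\sqrt u\,\|m_t-m_s\|+Cua/n\big\}\le4e^{-u}.$$

Apply generic chaining to $\{m_t:t\in S\}$. The chains can be ended as soon as $2^{2^k}\ge|S|$, so the terms $2^ka/n$ sum to at most $Cpa/n$. Hence

$$\mathbb E\sup_{t\in S}(-H_t)\le CG(\{m_t:t\in S\})+\frac{Cpa}n.\tag{12}$$

Given $t$ and $s$, let $s'$ be the rearrangement of $s$ that is ordered like $t$. Then $\|m_t-m_{s'}\|=\|w(\nu_t)-w(\nu_s)\|$. Also $\|t-s'\|\le\|t-s\|$, whence

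$$\|m_{s'}-m_s\|\le\frac an\|s'-s\|\le\frac{2a}n\|t-s\|.$$

By Sudakov–Fernique, the width in (12) is at most $CG(w(\mathcal N))+CaG(T)/n$. Apply Theorem 12 with $L=\lceil\log_2n\rceil$. Together with (10)–(12) this proves (9). ■

## 4 Proof of the bound on influence functions, Theorem 12

We show that $N$ observations from $\nu$ determine $w(\nu)$ to accuracy of order $(a+b)/\sqrt{nN}$. At this accuracy, $w(\nu)$ then carries no more information than two samples of size $N$ from the same $\nu$ have in common. This common information telescopes over dyadic $N$.

**Lemma 13** *Let $f\in\mathcal W(a,b)$, let $d_W(\nu,\nu')\le1/N$, and let $\hat\nu$ be the empirical measure of $N$ independent observations from $\nu'$. For every $x\in[0,1]$,*

$$\sum_{k=1}^n\mathbb E\big(\ell_{\hat\nu,k}(x)-\ell_{\nu,k}(x)\big)^2\le\frac{9(a+b)^2}{nN}.$$

**Proof.** For $\mathbf z\in\{0,1\}^n$ let $\Gamma_{\mathbf z}(\mu)$ be the mean of $f$ when the arguments with $z_k=1$ equal $x$ and the others are independent with law $\mu$. Then $|\Gamma_{\mathbf z}(\nu')-\Gamma_{\mathbf z}(\nu)|\le a/N$.

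Call the observations $Y_1,\dots,Y_N$. Put $\mu_0=\nu'$ and $\mu_i=\mu_{i-1}+(\delta_{Y_i}-\nu')/N$. These are probability measures, and $\mu_N=\hat\nu$. Along the segment from $\mu_{i-1}$ to $\mu_i$, the second derivative of $\Gamma_{\mathbf z}$ is a sum of at most $n^2$ terms. Each is $N^{-2}$ times an average of mixed differences of $f$, so the sum has modulus at most $b/N^2$. The first derivative at $\mu_{i-1}$ has conditional mean zero. Thus $|\mathbb E\Gamma_{\mathbf z}(\hat\nu)-\Gamma_{\mathbf z}(\nu')|\le b/(2N)$.

Lemma 8 therefore applies to $\Phi(\mathbf z)=\mathbb E\Gamma_{\mathbf z}(\hat\nu)-\Gamma_{\mathbf z}(\nu)$, with $\delta=(a+b)/N$ and $\Lambda=2(a+b)/n$. Since

$$D^k_{10}\Phi(\mathbf 0)=\mathbb E\ell_{\hat\nu,k}(x)-\ell_{\nu,k}(x),$$

the squared biases sum to at most $8(a+b)^2/(nN)$.

Finally, change one observation and update the $n$ factors of $\hat\nu^n$ one at a time. This changes $\ell_{\hat\nu,k}(x)$ by at most

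$$\frac1N\Big(\frac an+(n-1)\frac b{n^2}\Big)\le\frac{a+b}{nN}.$$

By the Efron–Stein inequality the variances sum to at most $(a+b)^2/(nN)$. ■

Let $H$ and $I$ denote entropy and mutual information, in nats. If $\boldsymbol\gamma$ is standard normal and $W$ is a random vector with finitely many values, then

$$\mathbb E\langle\boldsymbol\gamma,W\rangle\le\sqrt{2I(\boldsymbol\gamma;W)\,\mathbb E\|W\|^2}.\tag{13}$$

Indeed, the variational formula for relative entropy gives $\mathbb E[\lambda\langle\boldsymbol\gamma,W\rangle-\lambda^2\|W\|^2/2]\le I(\boldsymbol\gamma;W)$ for all $\lambda>0$. Bounds of this kind are due to Russo and Zou [11]. They were combined with chaining in [2], and with randomized approximations in [16]. We follow the latter scheme.

**Proof of Theorem 12.** Rescale $f$ so that $a+b=\sqrt n$. Then $\|w(\nu)\|\le1$, and $x\mapsto(\ell_{\nu,k}(x))_k$ is $1$-Lipschitz for every $\nu$.

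All vectors below lie in one finite-dimensional subspace of $L_2[0,1]^n$. Let $\boldsymbol\gamma$ be standard normal there. From now on $\nu$ denotes a random element of $\mathcal N$ that maximizes $\langle\boldsymbol\gamma,w(\nu)\rangle$. All further random variables are conditionally independent of $\boldsymbol\gamma$ given $\nu$.

*Removing high densities.* We apply the Calderón–Zygmund decomposition at height $L$. Dyadic intervals are half-open, except that the point $1$ belongs to the last interval of each length. Among dyadic intervals $A$ of length $|A|\ge2^{-L}$, call the maximal ones with $\nu(A)>L|A|$ *heavy*. Their total length is at most $1/L$, and each satisfies $\nu(A)\le2L|A|$.

Spread the mass of each heavy interval uniformly over that interval. Let $\bar\nu$ be the resulting distribution on the $2^L$ dyadic intervals of length $2^{-L}$. Each of these has $\bar\nu$-mass at most $2L\,2^{-L}$.

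Given $\nu$, let $Y_1,Y_2,\dots$ be independent with law $\bar\nu$, and put $H_N=H(Y_1,\dots,Y_N)$. Then

$$H_1\le\ln2^L\qquad\text{and}\qquad\frac{H_N}N\ge H(Y_1\mid\nu)\ge\ln\frac{2^L}{2L}.$$

The mutual information between $(Y_1,\dots,Y_N)$ and $(Y_{N+1},\dots,Y_{2N})$ is $2H_N-H_{2N}$, and

$$\sum_{j=0}^L\frac{2H_{2^j}-H_{2^{j+1}}}{2^j}=2\Big(H_1-\frac{H_{2^{L+1}}}{2^{L+1}}\Big)\le2\ln(2L).\tag{14}$$

*Estimating $w(\nu)$.* Fix $N=2^j$ with $0\le j\le L$. Call a dyadic interval of length $1/N$ *exceptional* if it is contained in a heavy interval. There are at most $m=\lfloor N/L\rfloor$ of these. Every other dyadic interval of length $1/N$ has the same mass under $\bar\nu$ as under $\nu$.

Redraw each of $Y_1,\dots,Y_N$ that lies in a heavy interval of length at least $1/N$, independently, from $\nu$ conditioned on that interval. Then move all $N$ observations to the left endpoints of their dyadic intervals of length $1/N$. Given $\nu$, the result is an iid sample from the corresponding rounding of $\nu$, which is within $1/N$ of $\nu$ in $d_W$. Let $\hat\nu$ be its empirical measure.

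The monotone functions $[0,1]\to[0,1]$ have an $\varepsilon$-net in $L_2$ of log-cardinality at most $C/\varepsilon$ [15, Theorem 2.7.5]. Fix such a net, consisting of $[0,1]$-valued functions, for $\varepsilon=N^{-1/2}$. Let $\tilde Q$ be a point of it nearest to $Q_\nu$, and put

$$\hat w=(\ell_{\hat\nu,k}\circ\tilde Q)_{k\le n}.$$

Replacing $\tilde Q$ by $Q_\nu$ moves this vector by at most $N^{-1/2}$. So Lemma 13 gives

$$\mathbb E\|\hat w-w(\nu)\|^2\le20/N.\tag{15}$$

The vector $\hat w$ is determined by $Y_1,\dots,Y_N$ and three further pieces of data: the set of exceptional intervals, the numbers of observations in them after redrawing, and $\tilde Q$. The first two take at most $(eN/m)^m\binom{N+m}m$ values together, or one value if $m=0$. So the further data have entropy at most $2(N/L)\ln(2eL)+C\sqrt N$.

Construct $\hat w'$ in the same way from $Y_{N+1},\dots,Y_{2N}$, and put $c_j=I(\hat w;\hat w')$. Then

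$$c_j\le2H_N-H_{2N}+\frac{4N}L\ln(2eL)+C\sqrt N.$$

With (14) we conclude that

$$\sum_{j=0}^L2^{-j}c_j\le C\ln L.\tag{16}$$

*Chaining.* Given $(\nu,\hat w)$, draw $W_j$ from the conditional law of $\hat w'$ given $\hat w$ alone. Then $(\hat w,W_j)$ has the law of $(\hat w,\hat w')$, and $\nu\to\hat w\to W_j$ is a Markov chain. The data processing inequality, together with (15) for $\hat w$ and for $\hat w'$, gives

$$I(\nu;W_j)\le c_j\qquad\text{and}\qquad\mathbb E\|W_j-w(\nu)\|^2\le C2^{-j}.$$

These properties involve only the law of $(\nu,W_j)$, so we may take $W_0,\dots,W_L$ conditionally independent given $\nu$. Put $W_{-1}=0$ and $c_{-1}=0$. Then

$$I(\boldsymbol\gamma;W_j-W_{j-1})\le c_j+c_{j-1}\qquad\text{and}\qquad I(\boldsymbol\gamma;w(\nu)-W_L)\le H(\nu)\le2^L.$$

Apply (13) to each term of $w(\nu)=(w(\nu)-W_L)+\sum_{j=0}^L(W_j-W_{j-1})$. By Cauchy–Schwarz and (16),

$$G(w(\mathcal N))=\mathbb E\langle\boldsymbol\gamma,w(\nu)\rangle\le C+C\sum_{j=0}^L\sqrt{2^{-j}c_j}\le C\sqrt{L\ln L}.$$

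Undoing the rescaling gives the claim. ■
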